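\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mF}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{A short solution of the Monge problem\\
for Finsler distances on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
We give a short proof of the theorem of Bernard and Buffoni on optimal
transport maps for Finsler distances and supercritical Ma\~n\'e potentials,
including the uniqueness of the secondary minimizer. Neither the manifold nor
the measures are decomposed along rays. The points where mass could split form
a null set because they fall into countably many classes, each of which has
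uncountably many disjoint translates along geodesics.

\medskip
\noindent R\'esum\'e:\\
Nous donnons une preuve courte du th\'eor\`eme de Bernard et Buffoni sur le
probl\`eme de Monge finsl\'erien, sans d\'ecomposition en rayons. Les points
o\`u la masse pourrait se diviser forment une r\'eunion d\'enombrable
d'ensembles dont les petits translat\'es le long des g\'eod\'esiques sont deux
\`a deux disjoints.
\end{small}

\bigskip

Let $\mu_0$ and $\mu_1$ be probability measures on a space $M$ with a cost
function $c$. The Monge problem asks for a Borel map $F$ that sends $\mu_0$ to
$\mu_1$ and makes
$$
\int_M c(x,F(x))\,d\mu_0
$$
as small as possible. A minimizer is easy to find if the mass at a point may be
split between several destinations. When $c$ is a distance, splitting along a
geodesic often costs nothing. One must then select a minimizer and prove that
it does not split mass.

For the Euclidean distance, Sudakov \cite{Su} proposed a reduction to lower
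dimension, but his argument had a gap. Complete proofs are due to Evans and
Gangbo \cite{EG}, under additional hypotheses, and to Caffarelli, Feldman and
McCann \cite{CFM}, Trudinger and Wang \cite{TW}, and Ambrosio \cite{Am}.
Feldman and McCann \cite{FM} treated Riemannian manifolds. Ambrosio and Pratelli
\cite{AP}, and the same authors with Kirchheim \cite{AKP}, selected a minimizer
by means of a secondary cost.

Bernard and Buffoni \cite{BB} used this selection to solve the problem for
Finsler distances on compact manifolds; see Figalli \cite{Fi} for the
non-compact case. They build maximal transport rays from a Kantorovich
potential, obtain their regularity from weak KAM theory \cite{Fa}, and cover
them by Lipschitz beams in order to prove a Fubini theorem. Bianchini and
Cavalletti \cite{BC} later treated non-branching geodesic spaces, by
disintegrating the measures along rays and gluing one-dimensional solutions.
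Recent extensions such as \cite{AM} also rest on disintegration. For norms on
$\R^d$, Champion and De Pascale \cite{CD1,CD2} avoid it by studying density
points.

The proof given here needs no potential for $c$, no maximal rays, no Fubini or
disintegration theorem, and no theorem on differentiability almost everywhere.
It takes for granted only Kantorovich duality for continuous costs and the basic
properties of geodesics. Call a point with two destinations a fork. A short
computation shows that a fork cannot lie just downstream of a fork of nearly the
same length, unless its two destinations are close. So if we push a family of
similar forks along their longer branches, the sets reached at different times
are disjoint. One of these sets is null, and the set we started from is a
Lipschitz image of it.

Several ingredients are borrowed. The secondary problem is that of \cite{BB},
and our Proposition \ref{monotone} adapts the proof of Theorem 3.2 of \cite{AP}.
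The Lipschitz estimate is Mather's crossing lemma \cite{Ma}, which we prove in
full by the two-sided Taylor bound familiar from \cite{Fa}; for its use on null
sets see \cite{BB2} and \cite[Chapter 8]{Vi2}. Counting disjoint translates is
an idea of Bianchini and Cavalletti \cite[Theorem 1.1]{BC}, who use it to show
that ray ends are negligible and that conditional measures have no atoms. For
strictly convex costs, Gigli \cite{Gi} and Cavalletti and Huesmann \cite{CH}
push the two branches of a fork and obtain disjoint sets, which fails for a
distance. What is new, to our knowledge, is Lemma \ref{width}, together with its
use to compare one branch at different times. It handles ray ends, branching
points and splitting along a geodesic all at once, and makes the reduction to
dimension one unnecessary.

\section{Introduction}

We recall the two forms of the theorem of \cite{BB} and deduce the second from
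the first. The first is proved in Sections \ref{plans} to \ref{map}.

\subsection{The theorem for Finsler distances}

Let $M$ be a smooth compact connected manifold without boundary, of dimension
$d$. A $C^2$ \emph{Finsler metric} is a function $N:TM\to[0,\infty)$ which is
convex and positively $1$-homogeneous on each fiber and such that, away from the
zero section, $N$ is $C^2$ and $\partial_v^2(N^2)$ is positive definite. We do
not require $N(x,-v)=N(x,v)$. The length of a curve is
$\int N(\gamma,\dot\gamma)\,dt$, and the \emph{Finsler distance} $c(x,y)$ is the
infimum of the lengths of curves from $x$ to $y$. It is continuous, satisfies
the triangle inequality, and vanishes exactly on the diagonal. A
\emph{transport map} is a Borel map $F:M\to M$ with $F_\sharp\mu_0=\mu_1$.

\begin{thm}\label{finsler}
Let $c$ be a Finsler distance, and let $\mu_0,\mu_1$ be Borel probability
measures on $M$, with $\mu_0$ absolutely continuous. Then
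$\int_M c(x,F(x))\,d\mu_0$ attains its minimum over the transport maps $F$.
\end{thm}

\subsection{The theorem for supercritical Ma\~n\'e potentials}

A \emph{Tonelli Lagrangian} is a $C^2$ function $L:TM\to\R$ which is superlinear
on the fibers and has $\partial_v^2L$ positive definite. Its \emph{Ma\~n\'e
potential} $c^L(x,y)$ is the infimum of $\int_0^TL(\gamma,\dot\gamma)\,dt$ over
all $T>0$ and all $C^2$ curves $\gamma:[0,T]\to M$ from $x$ to $y$. The critical
value $k_0$ is the least $k$ for which $c^{L+k}$ is finite, and $L$ is
\emph{supercritical} if $k_0<0$.

\begin{thm}\label{mane}
Theorem \ref{finsler} also holds when $c$ is the Ma\~n\'e potential of a
supercritical Tonelli Lagrangian.
\end{thm}

In \cite{BB}, supercriticality is expressed through its consequence
\begin{equation}\label{separation}
c^L(x,y)+c^L(y,x)>0\quad\text{for }x\neq y,
\end{equation}
but the reduction to a Finsler distance used there is a result about the case
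$k_0<0$. The hypothesis has to be read in this way: we show in Section
\ref{critical} that \eqref{separation} alone does not imply the conclusion.

\subsection{From Ma\~n\'e potentials to Finsler distances}

The next result is due to Iturriaga and S\'anchez-Morgado \cite{IS}. It reduces
Theorem \ref{mane} to Theorem \ref{finsler}, because the term $f(y)-f(x)$ adds
the same constant to the cost of every transport map.

\begin{prop}
If $L$ is supercritical, then $c^L(x,y)=c(x,y)+f(y)-f(x)$ for some Finsler
distance $c$ and some smooth function $f$. If $L>0$, one can take $f=0$.
\end{prop}

\begin{proof}
We use the classical formula
$k_0=\inf_{f\in C^\infty(M)}\max_{TM}\,(df-L)$, see \cite{CIPP,Fa}. It gives a
smooth $f$ with $L-df>0$, so we may assume that $L>0$. Set $N(x,0)=0$ and
$$
N(x,v)=\min_{\lambda>0}\lambda L(x,v/\lambda)\quad\text{for }v\neq0 .
$$
The function minimized tends to infinity at both ends. Its second derivative is
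$\lambda^{-3}Q(v,v)>0$, where $Q=\partial_v^2L(x,v/\lambda)$. The minimizer
$\lambda(x,v)$ is therefore unique and $C^1$, and both $\lambda$ and $N$ are
positive and $1$-homogeneous. The derivatives
$\partial_xN=\lambda\,\partial_xL(x,v/\lambda)$ and
$\partial_vN=\partial_vL(x,v/\lambda)$ are $C^1$, and
$$
\partial_v^2N(w,w)=\lambda^{-1}\big(Q(w,w)-Q(v,w)^2/Q(v,v)\big)
$$
is non-negative and vanishes only for $w\in\R v$. Since $\partial_vN\cdot v=N>0$,
it follows that $N$ is a $C^2$ Finsler metric. Its distance satisfies
$c\leq c^L$, because $N\leq L$. Conversely, a regular curve can be
reparametrized so that $\lambda(\gamma,\dot\gamma)\equiv1$, and its action is
then its length. Hence $c=c^L$.
\end{proof}

\subsection{Conventions and classical facts}

From now on $N$ is a fixed Finsler metric, $c$ is its distance, and
$SM=\{N=1\}$. A set is \emph{null} if it has zero Lebesgue measure in charts,
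and $\sigma$-\emph{compact} if it is a countable union of compact sets. A
\emph{geodesic} is a unit speed solution of
\begin{equation}\label{EL}
\frac{d}{dt}\,\partial_vN(\gamma,\dot\gamma)=\partial_xN(\gamma,\dot\gamma).
\end{equation}
We shall use three textbook facts.
\begin{itemize}
\item[(A)] Any two points $x,y$ are joined by a curve of length $c(x,y)$. Every
Lipschitz curve with this property, parametrized by arc length, is a geodesic.
\item[(B)] Each $v\in SM$ is the initial velocity of exactly one geodesic
$\gamma_v:\R\to M$, and $(t,v)\mapsto\dot\gamma_v(t)$ is $C^1$. The Legendre map
$\partial_v(N^2/2)$, which equals $\partial_vN$ on $SM$, is a $C^1$
diffeomorphism between the complements of the zero sections of $TM$ and $T^*M$.
\item[(C)] A \emph{transport plan} is a measure on $M\times M$ with marginals
$\mu_0$ and $\mu_1$. Plans form a non-empty weakly compact set. For continuous
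$f$, the minimum of $\int f\,d\mu$ over plans is the supremum of
$\int\varphi\,d\mu_0+\int\psi\,d\mu_1$ over continuous functions such that
$\varphi(x)+\psi(y)\leq f(x,y)$.
\end{itemize}
For (A) and (B) see \cite{BCS,Fa}. Regularity $C^2$ is enough: a shortest curve
of unit speed minimizes the action of $N^2/2$, and the corresponding Hamiltonian
is $C^2$ away from the zero section. For (C) see \cite[Theorem 1.3]{Vi1}.

\section{Transport plans}\label{plans}

Let $\mO$ be the compact set of plans that minimize $\int c\,d\mu$. Call a plan
\emph{distinguished} if it minimizes $\int c^2d\mu$ on $\mO$. Such plans exist
by compactness. We shall prove Theorem \ref{finsler} in the following more
precise form, which is Theorem 3 of \cite{BB}.

\begin{thm}\label{refined}
If $\mu_0$ is absolutely continuous, there is exactly one distinguished plan. It
has the form $(\mathrm{Id}\times F)_\sharp\mu_0$, and $F$ is an optimal
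transport map for the cost $c$.
\end{thm}

Given two pairs $(x,y)$ and $(x',y')$ and a function $f$ on $M\times M$, we
write
$$
\Delta f=f(x,y')+f(x',y)-f(x,y)-f(x',y')
$$
for the effect of exchanging the destinations.

\begin{prop}\label{monotone}
There is a $\sigma$-compact set $\Gamma\subset M\times M$, on which all
distinguished plans are concentrated, such that any two pairs in $\Gamma$
satisfy
\begin{equation}\label{mono}
\Delta c\geq0,\qquad\text{and}\qquad\Delta(c^2)\geq0\ \text{ if }\ \Delta c=0.
\end{equation}
\end{prop}

\begin{proof}
Let $K$ and $m$ be the integrals of $c$ and $c^2$ for a distinguished plan. Put
$f_n=c^2+n(c-K)$, and let $m_n\leq m$ be the minimum of $\int f_n\,d\mu$ over
all plans. A minimizer $\mu^n$ satisfies $\int c\,d\mu^n\leq K+m/n$ and
$\int c^2d\mu^n\leq m_n$. The limit points of $(\mu^n)$ thus lie in $\mO$, and
$m_n\to m$. By (C) there are integers $n_j\to\infty$ and continuous functions
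$\varphi_j,\psi_j$ with
$$
s_j(x,y):=f_{n_j}(x,y)-\varphi_j(x)-\psi_j(y)\geq0,\qquad
\int\varphi_j\,d\mu_0+\int\psi_j\,d\mu_1\geq m-2^{-j}.
$$
Let $\Gamma=\{\sum_js_j<\infty\}$, the union of the compact sets
$\{\sum_js_j\leq i\}$, $i\in\mathbb N$. A distinguished plan $\mu$ has
$\int s_j\,d\mu\leq2^{-j}$, so $\mu(\Gamma)=1$. For two pairs in $\Gamma$,
$$
\Delta(c^2)+n_j\,\Delta c=\Delta s_j\geq-s_j(x,y)-s_j(x',y').
$$
The right side tends to $0$, which gives \eqref{mono}.
\end{proof}

The measures $\mu_0$ and $\mu_1$ play no part in the next two sections.

\section{Transport segments and the crossing lemma}

\begin{defn}
A \emph{transport segment} is a pair $(v,\ell)\in SM\times(0,\infty)$ such that
$(\gamma_v(0),\gamma_v(\ell))\in\Gamma$ and
$c(\gamma_v(0),\gamma_v(\ell))=\ell$. For $\epsilon>0$, let
$V_\epsilon\subset SM$ be the set of velocities $\dot\gamma_v(t)$, where
$(v,\ell)$ is a transport segment and $\epsilon\leq t\leq\ell-\epsilon$.
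\end{defn}

\begin{lem}\label{crossing}
The projection $SM\to M$ is one to one on $V_\epsilon$, and its inverse is
locally Lipschitz on the image of $V_\epsilon$.
\end{lem}

\begin{proof}
Work in a chart onto $\R^d$, centered at an arbitrary point. Fix
$\eta\in(0,\epsilon]$ so that every geodesic with $|\gamma(0)|\leq1$ satisfies
$|\gamma(s)|\leq2$ for $|s|\leq\eta$.

Take an element of $V_\epsilon$ above a point $z$ with $|z|\leq1$. After a shift
of time it is the velocity $\dot\gamma(0)$ of a transport segment $\gamma$,
which runs from some $x$ to some $y$. Put $p=\partial_vN(z,\dot\gamma(0))$. For
small $h\in\R^d$, add $(1-|s|/\eta)h$ to $\gamma(s)$ for $|s|\leq\eta$. By
\eqref{EL}, the first variation of length is $p\cdot h$ on $[-\eta,0]$ and
$-p\cdot h$ on $[0,\eta]$. The second derivatives of $N$ are bounded near the
compact set of unit vectors above the closed ball of radius $2$. Taylor's
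formula therefore gives $C,\rho>0$, independent of the segment, such that for
$|h|\leq2\rho$
\begin{align*}
c(x,z+h)&\leq c(x,z)+p\cdot h+C|h|^2,\\
c(z+h,y)&\leq c(z,y)-p\cdot h+C|h|^2.
\end{align*}

Take a second such element, with data $x',y',z',p'$, and let
$|z-z'|<r\leq\rho$ and $|h|=r$. Going from $x$ to $y'$ through $z+h$, and from
$x'$ to $y$ through $z$, we get
\begin{align*}
c(x,y')&\leq c(x,z)+c(z',y')+p\cdot h-p'\cdot(z+h-z')+5Cr^2,\\
c(x',y)&\leq c(x',z')+c(z,y)+p'\cdot(z-z')+Cr^2.
\end{align*}
Both segments are minimizing, so the sum of these lines and \eqref{mono} give
$$
0\leq\Delta c\leq(p-p')\cdot h+6Cr^2 .
$$
The direction of $h$ is arbitrary, hence $|p-p'|\leq6Cr$. Letting $r$ decrease
to $|z-z'|$, we obtain $|p-p'|\leq6C|z-z'|$. This proves the lemma, since by (B)
the velocity is a $C^1$ function of $(z,p)$.
\end{proof}

\section{Forks}

\begin{defn}
A \emph{fork} is a triple $(v,\ell,w)$, where $(v,\ell)$ is a transport segment
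and $w\in M$ satisfies $(\gamma_v(0),w)\in\Gamma$ and
$c(\gamma_v(0),w)\leq\ell$. Its \emph{root} is $\gamma_v(0)$ and its
\emph{width} is $c(w,\gamma_v(\ell))$.
\end{defn}

Let $\Lambda$ be the set of points $x$ such that $(x,y)\in\Gamma$ for more than
one $y$. By (A), applied to the farther of two such destinations, $\Lambda$ is
the set of roots of forks of positive width.

\begin{lem}\label{width}
Let $(v,\ell)$ be a transport segment, and let $(v',\ell',y')$ be a fork with
$v'=\dot\gamma_v(\tau)$ for some $\tau\in(0,\ell)$. Then the width of this fork
is at most $\tau+\ell'-\ell$.
\end{lem}

\begin{proof}
Put $x=\gamma_v(0)$, $x'=\gamma_v(\tau)$, $y=\gamma_v(\ell)$ and
$r=\tau+c(x',y')$. For the pairs $(x,y)$ and $(x',y')$ of $\Gamma$ we have
$\Delta c=c(x,y')-r$, which is at most $0$ by the triangle inequality. So
\eqref{mono} gives $c(x,y')=r$ and
$$
0\leq\Delta(c^2)=r^2+(\ell-\tau)^2-\ell^2-(r-\tau)^2=2\tau(r-\ell).
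$$
Thus $\ell\leq r\leq\tau+\ell'$. The curve that follows $\gamma_v$ from $x$ to
$x'$ and then a shortest path to $y'$ has length $r=c(x,y')$. It is a geodesic
by (A), so $y'=\gamma_v(r)$. The width is therefore
$$
c\big(\gamma_v(r),\gamma_v(\tau+\ell')\big)\leq\tau+\ell'-r\leq\tau+\ell'-\ell.
$$
\end{proof}

\begin{prop}\label{null}
The set $\Lambda$ is $\sigma$-compact and null.
\end{prop}

\begin{proof}
Fix integers $n,k\geq1$. Let $\mF$ be the set of forks $(v,\ell,w)$ of width at
least $2/n$ such that $k/n\leq\ell\leq(k+1)/n$, and put
$$
Z_t=\{\gamma_v(t):(v,\ell,w)\in\mF\}.
$$
Since $\Gamma$ is $\sigma$-compact, so are $\mF$ and each $Z_t$. As $n$ and $k$
vary, the sets $Z_0$ have union $\Lambda$. It remains to show that $Z_0$ is
null.

The sets $Z_t$, $0<t<1/n$, are pairwise disjoint. Indeed, suppose that two forks
$(v,\ell,w)$ and $(v',\ell',w')$ of $\mF$ satisfy $\gamma_v(t)=\gamma_{v'}(s)$
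with $0<s<t<1/n$. Lemma \ref{crossing}, with $\epsilon$ small, gives
$\dot\gamma_v(t)=\dot\gamma_{v'}(s)$, and so $v'=\dot\gamma_v(t-s)$. By Lemma
\ref{width}, the second fork has width at most $(t-s)+\ell'-\ell<2/n$, a
contradiction.

Uncountably many disjoint Borel sets cannot all have positive volume, so $Z_t$
is null for some $t\in(0,1/n)$. By Lemma \ref{crossing} with
$\epsilon=\min(t,1/n-t)$, and by (B), the composition
$$
\gamma_v(t)\longmapsto\dot\gamma_v(t)\longmapsto\gamma_v(0)
$$
is a well-defined locally Lipschitz map of $Z_t$ onto $Z_0$. Hence $Z_0$ is
null.
\end{proof}

\section{The optimal map}\label{map}

\begin{proof}[Proof of Theorems \ref{refined} and \ref{finsler}]
Let $\pi_0:M\times M\to M$ be the first projection. On the Borel set
$B=\pi_0(\Gamma)\setminus\Lambda$, define $F(x)$ as the only $y$ with
$(x,y)\in\Gamma$, and let $F$ be constant outside $B$. This map is Borel,
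because for closed $Y\subset M$ we have
$$
B\cap F^{-1}(Y)=B\cap\pi_0\big(\Gamma\cap(M\times Y)\big)
$$
and the projection on the right is $\sigma$-compact.

Proposition \ref{null} gives $\mu_0(\Lambda)=0$. Every distinguished plan is
thus concentrated on $\Gamma\setminus(\Lambda\times M)$, which lies in the graph
of $F$, and so it equals $(\mathrm{Id}\times F)_\sharp\mu_0$. This proves
uniqueness, and shows that $F$ is a transport map whose plan belongs to $\mO$.
Any transport map $G$ defines a plan $(\mathrm{Id}\times G)_\sharp\mu_0$, whence
$\int c(x,F(x))\,d\mu_0\leq\int c(x,G(x))\,d\mu_0$.
\end{proof}

\section{A critical example}\label{critical}

This section is not used above. It justifies our reading of the hypothesis of
Theorem \ref{mane}.

\begin{prop}
On the sphere $S^2$ there are a smooth Tonelli Lagrangian $L\geq0$ satisfying
\eqref{separation} and probability measures $\mu_0,\mu_1$, with $\mu_0$
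absolutely continuous, for which no transport map is optimal for $c^L$.
\end{prop}

\begin{proof}
Let $U$ be a domain of the round sphere bounded by a Jordan curve of positive
area \cite{Os}. By the theorems of Riemann and Carath\'eodory, there is a
homeomorphism $\Phi$ of the closed unit disk onto $\overline U$ which is
conformal in the interior. Choose a compact totally disconnected subset $D$ of
the unit circle such that $\Phi(D)$ has positive area. The arcs
$A_\theta=\{\Phi(r\theta):1/2\leq r\leq1\}$, $\theta\in D$, are the connected
components of their union $A$, which is compact.

Let $W\geq0$ be a smooth function with zero set $A$. Let $g$ be a smooth
function on $S^2$, zero outside $U$, such that $g(\Phi(r\theta))$ depends only
on $r$ and has negative derivative for $0<r<1$. One obtains $g$ as a series,
with rapidly decreasing coefficients, of radially non-increasing functions
compactly supported in $U$. Put
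$$
L(x,v)=|v-\nabla g(x)|^2+W(x).
$$
The potential $c^L$ is non-negative and Lipschitz. Since $\Phi$ is conformal,
each $A_\theta\cap U$ is a piece of gradient line of $g$, along which the action
vanishes. By continuity, $c^L(\Phi(\theta),y)=0$ for all $y\in A_\theta$.

Conversely, suppose that $x\neq y$ and $c^L(x,y)=0$. On each compact set
disjoint from $A$ we have $L\geq\delta|v|$ for some $\delta>0$. A Hausdorff
limit of curves from $x$ to $y$ whose actions tend to $0$ is therefore a
connected subset of $A$, so $x$ and $y$ lie on the same arc $A_\theta$. Moreover
$L\geq-4\,dg(v)$, so $g(x)\leq g(y)$. As $g$ is one to one on $A_\theta$, we
cannot also have $c^L(y,x)=0$. This proves \eqref{separation}.

Let $\mu_0=\Phi_\sharp\nu$ be the normalized area on $\Phi(D)$. Give
$(\theta,r)\in D\times[1/2,1]$ the law $\nu\otimes2\,dr$, and let $\mu_1$ be the
law of $\Phi(r\theta)$. The law of $(\Phi(\theta),\Phi(r\theta))$ is a plan of
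cost $0$. For a continuous cost and an atomless $\mu_0$, the infimum over maps
equals the minimum over plans \cite{Pr}. An optimal map would thus have cost
$0$, and would send almost every $\Phi(\theta)$ to a point
$\Phi(r(\theta)\theta)$ of $A_\theta$. Then $\nu\otimes2\,dr$ would be
concentrated on the graph of the Borel function $r(\theta)$, which is
impossible.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Am} L. Ambrosio, \emph{Lecture notes on optimal transport problems},
Lecture Notes in Math. 1812, Springer, 2003, 1--52.

\bibitem{AKP} L. Ambrosio, B. Kirchheim and A. Pratelli, \emph{Existence of
optimal transport maps for crystalline norms}, Duke Math. J. 125 (2004),
207--241.

\bibitem{AP} L. Ambrosio and A. Pratelli, \emph{Existence and stability results
in the $L^1$ theory of optimal transportation}, Lecture Notes in Math. 1813,
Springer, 2003, 123--160.

\bibitem{AM} R. Assouline and D. Manini, \emph{$L^1$ localization for
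extended-real-valued Lagrangians and the electromagnetic Monge problem},
arXiv:2611.37769.

\bibitem{BCS} D. Bao, S.-S. Chern and Z. Shen, \emph{An introduction to
Riemann--Finsler geometry}, Springer, 2000.

\bibitem{BB} P. Bernard and B. Buffoni, \emph{The Monge problem for
supercritical Ma\~n\'e potentials on compact manifolds}, Adv. Math. 207 (2006),
691--706.

\bibitem{BB2} P. Bernard and B. Buffoni, \emph{Optimal mass transportation and
Mather theory}, J. Eur. Math. Soc. 9 (2007), 85--121.

\bibitem{BC} S. Bianchini and F. Cavalletti, \emph{The Monge problem for
distance cost in geodesic spaces}, Comm. Math. Phys. 318 (2013), 615--673.

\bibitem{CFM} L. Caffarelli, M. Feldman and R. McCann, \emph{Constructing
optimal maps for Monge's transport problem as a limit of strictly convex costs},
J. Amer. Math. Soc. 15 (2002), 1--26.

\bibitem{CH} F. Cavalletti and M. Huesmann, \emph{Existence and uniqueness of
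optimal transport maps}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32
(2015), 1367--1377.

\bibitem{CD1} T. Champion and L. De Pascale, \emph{The Monge problem for
strictly convex norms in $\R^d$}, J. Eur. Math. Soc. 12 (2010), 1355--1369.

\bibitem{CD2} T. Champion and L. De Pascale, \emph{The Monge problem in $\R^d$},
Duke Math. J. 157 (2011), 551--572.

\bibitem{CIPP} G. Contreras, R. Iturriaga, G. P. Paternain and M. Paternain,
\emph{Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values},
Geom. Funct. Anal. 8 (1998), 788--809.

\bibitem{EG} L. C. Evans and W. Gangbo, \emph{Differential equations methods for
the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc. 137 (1999),
no. 653.

\bibitem{Fa} A. Fathi, \emph{Weak KAM theorem in Lagrangian dynamics}, lecture
notes.

\bibitem{FM} M. Feldman and R. McCann, \emph{Monge's transport problem on a
Riemannian manifold}, Trans. Amer. Math. Soc. 354 (2002), 1667--1697.

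\bibitem{Fi} A. Figalli, \emph{The Monge problem on non-compact manifolds},
Rend. Sem. Mat. Univ. Padova 117 (2007), 147--166.

\bibitem{Gi} N. Gigli, \emph{Optimal maps in non branching spaces with Ricci
curvature bounded from below}, Geom. Funct. Anal. 22 (2012), 990--999.

\bibitem{IS} R. Iturriaga and H. S\'anchez-Morgado, \emph{Finsler metrics and
action potentials}, Proc. Amer. Math. Soc. 128 (2000), 3311--3316.

\bibitem{Ma} J. Mather, \emph{Action minimizing invariant measures for positive
definite Lagrangian systems}, Math. Z. 207 (1991), 169--207.

\bibitem{Os} W. F. Osgood, \emph{A Jordan curve of positive area}, Trans. Amer.
Math. Soc. 4 (1903), 107--112.

\bibitem{Pr} A. Pratelli, \emph{On the equality between Monge's infimum and
Kantorovich's minimum in optimal mass transportation}, Ann. Inst. H. Poincar\'e
Probab. Statist. 43 (2007), 1--13.

\bibitem{Su} V. N. Sudakov, \emph{Geometric problems in the theory of
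infinite-dimensional probability distributions}, Proc. Steklov Inst. Math. 141
(1979).

\bibitem{TW} N. Trudinger and X.-J. Wang, \emph{On the Monge mass transfer
problem}, Calc. Var. Partial Differential Equations 13 (2001), 19--31.

\bibitem{Vi1} C. Villani, \emph{Topics in optimal transportation}, Amer. Math.
Soc., 2003.

\bibitem{Vi2} C. Villani, \emph{Optimal transport, old and new}, Springer, 2009.

\end{thebibliography}
\end{document}
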